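# The Hankel-rank cost of non-exponential decay in state-linear, state-affine, LPV, and linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petreczky, Ortega, Rossmannek and Daróczy showed that a uniformly decaying input–output family of finite Hankel-rank decays exponentially. We determine how far from exponential the decay can be at a given rank. For every positive worst-case decay profile prescribed on a finite horizon, we prove an explicit lower bound on the Hankel-rank, valid for any input set. A time-invariant system attains this bound if time may be dilated by a factor $1+\varepsilon$, up to constants depending only on $\varepsilon$. Consequently, up to such a dilation and such a constant, the profile of every bounded family of rank $n$ is a scalar linear time-invariant impulse response of order $O_\varepsilon(n)$. The dilation cannot be removed in general. For log-convex profiles we obtain matching rank bounds without it. The lower bounds extend to forgetting in state-affine, LPV, and linear switched systems.

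## I. Introduction

We study the possible shapes of the output decay of state-linear systems (SLS)
$$x(t+1)=A_{u(t)}x(t),\qquad x(0)\in\{B_j\}_{j\in J},\qquad y(t)=Cx(t),\tag{1}$$
with state $x(t)\in\mathbb R^n$, output $y(t)\in\mathbb R^{n_y}$, and inputs from an arbitrary set $\mathbb U$. Let $H_j(w)$ be the output produced from $B_j$ by the input word $w$. The *decay profile* of the family $\Psi=\{H_j\}_{j\in J}$ is
$$e_\Psi(t)=\sup\{\|H_j(w)\| : j\in J,\ |w|\ge t\}.\tag{2}$$

By the main theorem of [1], if $\Psi$ has finite Hankel-rank and $e_\Psi$ is finite and tends to zero, then it does so exponentially. This statement is asymptotic. Before the final rate takes over, the profile may follow a power law, or alternate between plateaus and sudden drops. A quantitative version of the theorem should say which of these shapes are compatible with rank $n$.

Our *first contribution* is such a version, with matching examples. To a prescribed profile $\varphi$ on a finite horizon we attach a number $\Lambda_\varepsilon(\varphi)$, read off from the concave majorant of $-\log\varphi$. Roughly, each time scale costs one state, a drop by a factor $2^m$ after a long plateau costs $m$ states, and these costs add up. Every family whose profile is within a constant factor of $\varphi$ has rank $\Omega_\varepsilon(\Lambda_\varepsilon(\varphi))$. Conversely, a linear time-invariant (LTI) system of order $O_\varepsilon(\Lambda_\varepsilon(\varphi))$ reproduces $\varphi$, up to a constant factor and a time dilation $1+O(\varepsilon)$.

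It follows that every bounded family of rank $n$ admits a scalar LTI impulse response $h$ of order $O_\varepsilon(n)$ with
$$c_\varepsilon\, e_\Psi(\lceil(1+\varepsilon)t\rceil)\le h(t)\le e_\Psi(t)\qquad\text{for all }t\in\mathbb N.\tag{3}$$
The constants depend on $\varepsilon>0$ alone, and (3) can fail for $\varepsilon=0$. For log-convex profiles the rank can be determined without dilation. Following a power law within a factor $4$ up to time $T$ takes rank $\Theta(\log T)$, and following $2^{-t^\eta}$, $0<\eta<1$, takes rank $\Theta(T^{\eta/2})$.

These results have two uses. First, they bound the order of any model from worst-case response magnitudes alone, with no knowledge of signs or of the inputs that produce them. Second, (3) shows that, to this accuracy, input-dependent dynamics save at most a constant factor in the number of states needed to shape the decay.

Our *second contribution* transfers the bounds to the forgetting notions of [1] for state-affine systems (SAS), linear parameter-varying systems with affine dependence on the scheduling variable (LPV-SSA), and linear switched systems (LSS).

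**Related work.** Bochi [3], Breuillard [4], and most recently Colbrook and Stepaniants [5, Thm. 2.1] bound matrix products in terms of the dimension, the norms of the factors and the joint spectral radius. The only decay rate in these bounds is the asymptotic one, so they do not limit a fast drop that is followed by slow decay. Worst-case products can also carry polynomial factors of non-integer degree [5]–[8], which a single matrix cannot reproduce. For finite $\mathbb U$, the quadratic lifting of [9] gives an LTI system of order $n(n+1)/2$, but it estimates the worst response of length $t$ only within a factor $|\mathbb U|^{t/2}$.

For a single matrix, sudden drops are limited by Turán's method [10], and transients by the spectral bounds of [11]. The approximation of power laws by exponential sums is well developed [12], and Song [13] gives matching bounds for LTI kernels in forecasting risk. That lower bound uses the Hankel matrix of the target. Here this matrix is unknown, since a different word may attain (2) at each time. We are not aware of an earlier rank bound for general profiles, or of a comparison like (3).

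Several tools below are borrowed. Bounding rank by diagonal dominance is classical, see [14]. Lemma II.2 compares two norms, as in [3], through the sums and intersections of real interpolation [15]. Its weight plays the role of the capping of singular value gaps in [5, §2.2]. The matching construction approximates delays by Erlang's method of stages, see [16].

## II. Preliminaries

We write $\mathbb U^*$ for the set of finite words over $\mathbb U$, $|w|$ for the length of $w$, and $A_w=A_{u_k}\cdots A_{u_1}$ for $w=u_1\cdots u_k$. Logarithms are in base $2$, and $0\in\mathbb N$. The norm on $\mathbb R^{n_y}$ is arbitrary. The least singular value of a square matrix is $\sigma_{\min}$. We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $\varepsilon$.

### A. Realization theory

Let $\Psi=\{H_j:\mathbb U^*\to\mathbb R^{n_y}\}_{j\in J}$, and define shifts by $(v\circ H)(w)=H(vw)$. The *Hankel-rank* of $\Psi$ is the dimension of the span of all $v\circ H_j$. The family has an SLS realization, $H_j(w)=CA_wB_j$, exactly when this rank is finite, and the rank is then the least dimension of a realization [2].

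The Hankel-rank is also the rank of the *Hankel matrix*. Its rows are indexed by pairs $(j,p)$ and its columns by pairs $(\xi,s)$, where $p,s\in\mathbb U^*$ and $\xi$ is a linear functional of norm one. The entries are $\xi(H_j(ps))$.

An *LTI response of order $d$* is a scalar sequence $h(t)=CA^tB$ with $A\in\mathbb R^{d\times d}$. It is the response of an SLS with a single input value. If it is nonnegative and nonincreasing, it is its own decay profile.

### B. Target profiles and their cost

A *target* is a nonincreasing function $\varphi:\{0,\dots,T\}\to(0,\infty)$, $T\ge1$, extended by $\varphi(t)=\varphi(T)$ for $t>T$. We say that $\Psi$ *follows $\varphi$ within a factor $K\ge1$* if
$$\varphi(t)/K\le e_\Psi(t)\le\varphi(t),\qquad 0\le t\le T.$$
Then $e_\Psi\le\varphi$ on all of $\mathbb N$. Throughout, $\kappa=\log(2K)\ge1$ and $f=-\log\varphi$.

Let $F$ be the least concave majorant of $f$ on $[0,\infty)$. It is nondecreasing, piecewise affine and constant on $[T,\infty)$. An *edge* is a maximal interval on which $F$ is affine. The finite endpoints of edges are integers at which $F=f$.

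Fix $\varepsilon\in[0,1/4]$. Let $N_\varepsilon(\varphi)$ be the least number of affine functions $L\ge F$ on $[0,\infty)$ such that, for each real $u\ge0$, one of them satisfies
$$L((1-\varepsilon)u)\le F(u)+2.\tag{4}$$
This number counts time scales.

An integer $t$ *lags* if $f(t)<F((1-\varepsilon)t)-1$. An edge is *lagging* if it contains such a time. If the edge starts at $a$ and has slope $\theta$, then $f(t)\ge F(a)$ gives
$$a<(1-\varepsilon)t,\qquad \theta t>1.\tag{5}$$
In particular, a lagging edge is a bounded interval $[a,b]$. Let $\tau<b$ be its last lagging time, and define its *cost* as $m=\tau\min\{\theta,1\}\ge1$. The *cost of $\varphi$* is
$$\Lambda_\varepsilon(\varphi)=N_\varepsilon(\varphi)+\sum_{\text{lagging edges}}m.$$

### C. Blocks of the Hankel matrix

Suppose that $\Psi$ follows $\varphi$ within a factor $K$. For a finite formal combination $x=\sum c_{j,p}\,(j,p)$ of rows, put
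$$|x|=\sum|c_{j,p}|,\qquad |x|_\varphi=\sum|c_{j,p}|\,\varphi(|p|).$$
Use the same notation for combinations $y$ of columns. The Hankel matrix defines a bilinear pairing, and
$$|\langle x,y\rangle|\le\min\{|x|\,|y|_\varphi,\ |x|_\varphi|y|\}.\tag{6}$$
A *block of size $r\ge1$ over $[\alpha,\alpha']$* consists of $x_1,\dots,x_r$ and $y_1,\dots,y_r$ such that
$$\sigma_{\min}\big[\langle x_i,y_l\rangle\big]_{i,l}\ge r,\qquad |x_i||y_l|\le2^{\alpha'},\qquad |x_i|_\varphi|y_l|_\varphi\le2^{-\alpha}\quad\text{for all }i,l.$$
It is then also a block over any larger interval.

**Lemma II.1.**

**(A)** If there are blocks of sizes $r_1,r_2,\dots$ over intervals at mutual distance at least $4$, then the Hankel-rank is at least $\sum_k r_k$.

**(B)** If $t_1,t_2\in\mathbb N$ and $t=t_1+t_2\le T$, there is a block of size $1$ over $[f(t_1)+f(t_2)-f(t)-\kappa,\ f(t)+\kappa]$.

*Proof.* (A) Number the intervals from left to right. Let $X_k,X_k',Y_k,Y_k'$ be the maxima of $|x|,|x|_\varphi,|y|,|y|_\varphi$ in block $k$. Then $(X_kY'_{k+1})(Y_kX'_{k+1})\le1/16$.

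We may multiply the rows of a block by a positive constant and divide its columns by the same constant. Doing this successively, we make both factors at most $1/4$ for every $k$.

Each block has an entry of modulus at least $1$, so (6) gives $X_kY_k'\ge1$ and $Y_kX_k'\ge1$. By telescoping, $X_kY'_l$ and $Y_kX'_l$ are at most $4^{-(l-k)}$ for $k<l$. By (6), all pairings between blocks $k\ne l$ are therefore at most $4^{-|k-l|}$ in modulus.

Form the matrix of all pairings, and divide the rows and columns of block $k$ by $\sqrt{r_k}$. Its diagonal blocks have $\sigma_{\min}\ge1$, and its $(k,l)$ block has spectral norm at most $4^{-|k-l|}$. The off-diagonal part thus has norm at most $2/3$, and the matrix is invertible.

(B) Since $e_\Psi(t)\ge\varphi(t)/K$, there is an entry $\xi(H_j(ps))\ge2^{-\kappa-f(t)}$ with $|p|\ge t_1$ and $|s|=t_2$. Take $x=2^{\kappa+f(t)}(j,p)$ and $y=(\xi,s)$. ∎

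The next lemma turns a drop by $2^{-\Theta(r)}$ into $r$ independent directions. It assumes nothing about long words.

**Lemma II.2.** Let $r\ge1$ and $\omega\ge8r$ be integers. Let $G:\mathbb U^*\to\mathbb R$ satisfy $|G(w_*)|\ge2^{-r}$ for some word $w_*$ of length $\omega$, and
$$|G(w)|\le1\ \text{ for }|w|<3\omega,\qquad |G(w)|\le2^{-1200r}\ \text{ for }3\omega\le|w|<6\omega.$$
Then there are finitely supported functions $x_1,\dots,x_r,y_1,\dots,y_r$ on the words of length less than $3\omega$, each of $\ell_1$-norm at most $1$, such that
$$\sigma_{\min}\Big[\sum_{p,s}x_i(p)G(ps)y_l(s)\Big]_{i,l}\ge r\,2^{-1200r}.\tag{7}$$

*Proof.* Restrict $\mathbb U$ to the letters of $w_*$. Let $\mathcal X$ be the finite-dimensional space of functions vanishing on all words of length at least $3\omega$, and let $G_0\in\mathcal X$ be the truncation of $G$. Put
$$q=2^{12},\qquad M=48r,\qquad d=\lfloor\omega/(8r)\rfloor,$$
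so that $8rd\le\omega$ and $Md\ge3\omega$. Let $\mathcal P$ be the absolutely convex hull of the shifts of $G_0$. For $\sigma\in\mathbb Z$ define
$$\mathcal Q_\sigma=\{g\in\mathcal X:|g(v)|\le q^{2(\sigma-|v|/d)}\text{ for all }v\},\qquad\mathcal Z_\sigma=\mathcal P\cap\mathcal Q_\sigma,$$
$$S_i(\sigma)=\sup\{|g(v)|:g\in\mathcal Z_\sigma,\ |v|\ge id\}.$$
Then $G_0\in\mathcal Z_M$, and a shift by $d$ letters maps $\mathcal Z_\sigma$ into $\mathcal Z_{\sigma-1}$. Hence
$$S_0(\sigma)\le\min\{1,q^{2\sigma}\},\qquad S_i(\sigma)\le S_{i-1}(\sigma-1).\tag{8}$$

Call $\sigma\in\{1,\dots,M\}$ *regular* if $\mathcal Z_\sigma\subseteq q^{-2}(\mathcal P+\mathcal Q_\sigma)$, and *critical* otherwise. We first show that there are many critical indices.

Let $\sigma$ be regular and $g\in\mathcal Z_\sigma$. Write $g=g'+g''$ with $g'\in\mathcal Q_{\sigma-1}$ and $g''\in q^{-2}\mathcal P$. With $c=1+q^{-2}$, we have $g'=g-g''\in c\mathcal P$ and $g''=g-g'\in c\mathcal Q_\sigma$. Thus $g'\in c\mathcal Z_{\sigma-1}$ and $g''\in cq^{-2}\mathcal Z_{\sigma+1}$, which gives
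$$S_i(\sigma)\le c\,S_i(\sigma-1)+cq^{-2}S_i(\sigma+1).\tag{9}$$

Define a weight by $\Gamma(0)=1$, with $\Gamma(\sigma)/\Gamma(\sigma-1)$ equal to $2$ for regular $\sigma$ and to $q$ for all other integers. Let $V_i=\sup_\sigma S_i(\sigma)/\Gamma(\sigma)$. Then $V_i\le V_0\le1$.

For regular $\sigma$, (9) bounds $S_i(\sigma)/\Gamma(\sigma)$ by $c(1/2+1/q)V_i\le\frac34V_i$. For all other $\sigma$, (8) bounds it by $V_{i-1}/q$. Therefore $V_i\le V_{i-1}/q$. If there are $k$ critical indices, then
$$2^{-r}\le S_{8r}(M)\le q^{-8r}\Gamma(M)\le q^{-8r}q^k2^M=q^{k-4r}.$$
So $k\ge3r$, and we can choose critical indices $\sigma_1<\dots<\sigma_r$ with gaps of at least $3$.

By separation, there are $g_i\in\mathcal Z_{\sigma_i}$ and linear functionals $\psi_i$ with $|\psi_i|\le1$ on $\mathcal P+\mathcal Q_{\sigma_i}$ and $\psi_i(g_i)>q^{-2}$. They satisfy $|\psi_l(g_i)|\le\min\{1,q^{2(\sigma_i-\sigma_l)}\}$. The matrix
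$$Y_{il}=q^{\sigma_l-\sigma_i}\psi_l(g_i)$$
has diagonal entries larger than $q^{-2}$, and $|Y_{il}|\le q^{-3|i-l|}$ for $i\ne l$. Hence $\sigma_{\min}(Y)\ge q^{-2}/2$.

Since $g_i\in\mathcal P$, we can write $q^{-\sigma_i}g_i=\sum_{|p|<3\omega}x_i(p)\,p\circ G_0$ with $\|x_i\|_1\le1$. Since $\mathcal Q_{\sigma_l}$ contains the sup-norm ball of radius $q^{2(\sigma_l-M)}$ in $\mathcal X$, we can write $q^{\sigma_l-2M}\psi_l(g)=\sum_{|s|<3\omega}y_l(s)g(s)$ with $\|y_l\|_1\le1$.

With $G_0$ in place of $G$, the matrix in (7) is $q^{-2M}Y$. Its least singular value is at least $2^{-1152r-25}\ge2r\,2^{-1200r}$. Replacing $G_0$ by $G$ changes each entry by at most $2^{-1200r}$, which proves (7). ∎

## III. Main result

**Theorem III.1.** For each $\varepsilon\in(0,1/4]$ there is $c_\varepsilon>0$ such that the following hold for all $\mathbb U$, $J$, $n_y$ and $T$.

**(A)** If $\Psi$ has Hankel-rank $n$ and follows a target $\varphi$ within a factor $K$, then
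$$n\ge c_\varepsilon\,\frac{\Lambda_\varepsilon(\varphi)}{\log(2K)}.$$

**(B)** For every target $\varphi$ there is a nonincreasing LTI response $h\le\varphi$, of order at most $5\varepsilon^{-2}\Lambda_\varepsilon(\varphi)$, such that
$$h(t)\ge c_\varepsilon\varphi(u)\qquad\text{for all }t,u\in\mathbb N\text{ with }u\le T,\ t\le(1-3\varepsilon)u.$$
Its matrices can be chosen nonnegative, with $A$ of spectral radius less than one.

**(C)** If $\Psi$ has finite Hankel-rank $n$ and $e_\Psi(0)<\infty$, then (3) holds for a nonincreasing LTI response $h$ of order at most $n/c_\varepsilon$.

*Proof.* Statement (A) follows from steps (I)–(III), in which we may assume $1\le n<\infty$. Steps (IV) and (V) give (B) and (C).

**(I) $N_\varepsilon(\varphi)\lesssim\kappa n$.**
Put $\ell_1=f(0)$ and $s_0=0$. As long as $\ell_k<f(T)$, let $s_k\in\{1,\dots,T\}$ maximize $(f(s)-\ell_k)/s$. Call the maximum $\vartheta_k$, and put $\ell_{k+1}=f(2s_k)+1$. Since $\ell_{k+1}\ge\ell_k+1$, this stops after $\nu\ge0$ steps, and then $f(2s_\nu)\ge f(T)-1$.

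The line $L_k(t)=\ell_k+\vartheta_kt$ lies above $F$, and $L_k(s_k)=f(s_k)$. Thus $2f(s_k)-f(2s_k)\ge\ell_k$. For $k<\nu$ we have $2s_k<T$, so Lemma II.1(B) gives a block over $[\ell_k-\kappa,\ \ell_{k+1}-1+\kappa]$. Keeping every $(\lceil2\kappa\rceil+4)$-th block and applying Lemma II.1(A), we get $\nu+1\lesssim\kappa n$.

It remains to satisfy (4) with $O(\nu/\varepsilon)+1$ lines. The following ranges, with $1\le k\le\nu$, cover all $u\ge0$.

- For $u\ge4s_\nu$, use the constant $f(T)$.
- For $s_k\le u\le4s_k$, use supporting lines of $F$ at the points $s_k(1-\varepsilon)^{-i}\le4s_k$, $i\ge0$. One of these points lies in $[(1-\varepsilon)u,u]$, and its line satisfies (4).
- For $4s_{k-1}\le u<s_k$, we have $F(u/2)\ge\ell_k-1$. If $\vartheta_ku\le1$, then $L_k$ satisfies (4). Otherwise the right derivative satisfies
$$\vartheta_k\le F'(u)\le\frac{F(u)-F(u/2)}{u/2}\le4\vartheta_k.$$
For each slope $\vartheta=\vartheta_k(1-\varepsilon)^{-i}\le6\vartheta_k$, $i\ge0$, use the lowest line of that slope above $F$. One of these slopes satisfies $(1-\varepsilon)\vartheta\le F'(u)\le\vartheta$. Its line has intercept at most $F(u)-uF'(u)$, so it satisfies (4).

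**(II) Each lagging edge yields a block of size $r$ with $m\lesssim\kappa r$.**
Let the edge be $[a,b]$, with $\theta,\tau,m$ as in Section II-B, and put $\delta=\varepsilon/40$. We also show that for $\theta\le1$ the block is over
$$[\,f(\lfloor\delta a\rfloor)-R,\ f(b)+R\,]\qquad\text{for some }R\lesssim\kappa r.\tag{10}$$

Let $c_0$ be a sufficiently large constant depending on $\varepsilon$. If $m\le c_0\kappa$, apply Lemma II.1(B) with $t_1=a$ and $t_2=\lfloor\delta a\rfloor$. By (5), $t_1+t_2\le\tau$, so $f(t_1+t_2)-f(a)\le\theta\tau$. The claim follows with $r=1$. From now on assume $m>c_0\kappa$.

*Finding a corner.* Put $\bar b=(1+\varepsilon/4)b$. Let $\gamma$ be the greatest convex function on $[a,\bar b]$ with $\gamma\le f$ at the integers of $[a,b]$ and $\gamma(\bar b)\le f(b)$. It is nondecreasing, with $\gamma(a)=f(a)$, $\gamma(\bar b)=f(b)$, and $\gamma<f(b)$ on $[a,\bar b)$. Hence $\gamma\le f$ at all integers of $[a,\bar b]$, and the break points of $\gamma$ are integers in $(a,b)$ at which $\gamma=f$.

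Since $\tau$ lags,
$$f(\tau)-f(a)\le\theta(\tau-a-\varepsilon\tau),\qquad f(b)-f(\tau)\ge\theta(b-\tau+\varepsilon\tau).$$
Let $z_0=a+\varepsilon\tau/2<\tau$. By convexity, the right slope of $\gamma$ at $z_0$ is at most
$$\frac{f(\tau)-f(a)}{\tau-z_0}\le(1-\varepsilon/2)\theta,$$
while its last slope is at least
$$\frac{f(b)-f(\tau)}{\bar b-\tau}\ge(1-\varepsilon/4)\theta.$$
The last slope is also at most $\theta(b-a)/(\bar b-b)\le4\theta/\varepsilon$.

Put $z_l=(1+\delta)^lz_0$, and let $\Delta_l$ be the total jump of the slope at the break points in $(z_l,z_{l+1}]$. Then $\sum_{l\ge0}\Delta_l\ge\varepsilon\theta/4$. Choose $i\ge0$ maximizing $\Delta_i\sqrt{z_i}$, so that $\Delta_l\le\Delta_i\sqrt{z_i/z_l}$ for all $l\ge0$. Summing geometric series gives
$$\theta\tau\lesssim\theta z_0\lesssim\Delta_iz_i,\qquad\sum_{0\le l<i}\Delta_lz_{l+1}\lesssim\Delta_iz_i.\tag{11}$$

Let $t_*$ be the first break point in $(z_i,z_{i+1}]$. Let $L$, of slope $\lambda\ge0$, be the affine extension of the piece of $\gamma$ ending at $t_*$. Put
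$$\omega=\lceil\delta t_*\rceil,\qquad D=\Delta_i\omega\ge\delta\Delta_iz_i.$$
Since $t_*\ge\varepsilon m/2$ and $c_0$ is large, $\omega\le2\delta t_*$. Together with $(1+\varepsilon/2)a\le t_*<b$, this gives $[t_*-2\omega,\ t_*+5\omega]\subseteq[a,\bar b]$. All break points counted in $\Delta_i$ lie in $[t_*,t_*+\omega]$. Therefore, at integer times,
$$f(t_*)=L(t_*),\qquad f\ge L\ \text{ on }[a,\bar b],\qquad f\ge L+D\ \text{ on }[t_*+2\omega,\bar b].\tag{12}$$

We also need to control $E=f(a)-L(0)$. If $\lambda_0$ is the first slope of $\gamma$ and $\Delta(v)$ is its jump at $v$, then $E=\lambda_0a+\sum_{v<t_*}\Delta(v)v$. By (11),
$$\lambda a\le E\le\theta z_0+\sum_{0\le l<i}\Delta_lz_{l+1}\lesssim D.\tag{13}$$

*Building the block.* Let $r=\lfloor\min\{D,\omega\}/1200\rfloor$. We have $\theta\tau\lesssim D$ and $\tau\lesssim\omega$. For large $c_0$ it follows that $r\ge\kappa$ and $m\lesssim r$. If $\theta\le1$, then $D\le4\omega/\varepsilon$, so also $E\lesssim D\lesssim r$.

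Choose $j$, $\xi$ and a word $w'w_*w''$ of length at least $t_*$, with $|w_*|=|w''|=\omega$, such that $\xi(H_j(w'w_*w''))\ge2^{-\kappa}\varphi(t_*)$. By (12), the function
$$G(w)=2^{L(t_*-\omega+|w|)}\,\xi(H_j(w'ww''))$$
satisfies the assumptions of Lemma II.2. With $x_k,y_l$ from that lemma, put
$$\hat x_k=\sum_px_k(p)\,2^{L(t_*-2\omega+|p|)}\,(j,w'p),\qquad\hat y_l=2^{1200r}\sum_sy_l(s)\,2^{\lambda(\omega+|s|)}\,(\xi,sw'').$$
By (7), $\sigma_{\min}[\langle\hat x_k,\hat y_l\rangle]\ge r$. Since $|p|,|s|<3\omega$,
$$|\hat x_k||\hat y_l|\le2^{L(t_*+5\omega)+1200r}\le2^{f(b)+1200r}.$$
Moreover, $|\hat x_k|_\varphi\le1$ by (12).

For an integer $t\in[\omega,4\omega)$ we have $\lambda t-f(t)\le E-f(\lfloor\delta a\rfloor)$. Indeed, for $t\ge a$ this follows from $f(t)\ge L(t)$. For $t<a$ it follows from $\lambda t\le E$, by (13), and $t\ge\delta a$. Hence
$$|\hat y_l|_\varphi\le2^{1200r+E-f(\lfloor\delta a\rfloor)}.$$
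We have obtained a block of size $r$. If $\theta\le1$, it satisfies (10) with $R=1200r+E$.

**(III) The costs of the lagging edges sum to $\lesssim\kappa n$.**
Number these edges from left to right, and index the quantities of (II) accordingly. By (5), $\tau_k<b_k\le a_{k+1}<(1-\varepsilon)\tau_{k+1}$.

For edges with $\theta_k>1$, the costs $m_k=\tau_k$ grow geometrically. Their sum is at most $1/\varepsilon$ times the largest one, which is $\lesssim\kappa n$ by (II).

Now consider the edges with $\theta_k\le1$, and let $I_k=[f(\lfloor\delta a_k\rfloor),f(b_k)]$. Its length is at least $\theta_k(b_k-a_k)\ge\varepsilon m_k$. Choose an integer $g\lesssim1$ with $(1-\varepsilon)^{g-1}\le\delta$. Then $b_k\le\lfloor\delta a_{k+g}\rfloor$. So within one residue class modulo $g$, the intervals $I_k$ have disjoint interiors. It suffices to treat one class.

Let $I_k^+$ be $I_k$ enlarged by $R_k=c_1\kappa r_k$ on both sides. By (II), we can choose $c_1\lesssim1$ so that $m_k\le R_k$ and $I_k^+$ contains the interval (10) with a margin of $2$. We use Vitali's selection: repeatedly select a remaining $k$ with the largest $R_k$, and remove all $l$ for which $I_l^+$ meets $I_k^+$.

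The intervals $I_l$ removed in this step come within $2R_k$ of $I_k$. On each side of $I_k$, all but the outermost fit into an interval of length $2R_k$. The outermost has cost at most $R_k$. The total cost removed is therefore at most $(3+4/\varepsilon)R_k$.

The selected blocks satisfy Lemma II.1(A). Hence the total cost of the class is $\lesssim\kappa\sum_{\text{selected}}r_k\le\kappa n$.

**(IV) Construction of $h$.**
We add up terms of two kinds, and assign a *level* to each term.

Take $N_\varepsilon(\varphi)$ lines as in (4). Among those with the same $\lfloor L(0)\rfloor$, keep one of least slope. The kept lines satisfy (4) with $3$ in place of $2$. Each contributes the term $2^{-L((1+\varepsilon)t)}$, of level $L(0)$.

Among the lagging times $u$ with the same $\lfloor f(u)\rfloor$, keep the largest. For a kept $u$ in an edge of slope $\theta$, let $p=\min\{1,4\theta/\varepsilon^2\}$, and let $X_t$ be binomial with parameters $t,p$. The time $u$ contributes the term
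$$\varphi(u)\Pr[X_t\le(1-\varepsilon)pu],$$
of level $f(u)$.

Let $h_0$ be the sum of all terms. It is nonincreasing. Each line needs one state. All terms from one edge are read out from the probabilities $\Pr[X_t=i]$, $0\le i\le p\tau$. These evolve by a bidiagonal matrix with entries $1-p$ and $p$, of size at most $p\tau+1\le5m/\varepsilon^2$. So $h_0$ has a nonnegative realization of the required order, with spectral radius at most $1$.

For the upper bound, we claim that a term of level $\ell$ is at most $\varphi(t)2^{-\varepsilon|\ell-f(t)|}$. If $\ell\ge f(t)$, this holds because the term is at most $2^{-\ell}$. Suppose $\ell<f(t)$. For a line,
$$L((1+\varepsilon)t)=L(t)+\varepsilon(L(t)-\ell)\ge f(t)+\varepsilon(f(t)-\ell).$$
For a time $u$ in an edge $[a,b]$, we have $t>u$ and $f(t)-f(u)\le F(t)-F(a)\le\theta t$. If $p=1$, the term vanishes. Otherwise Chernoff's inequality bounds the probability by
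$$\exp(-\varepsilon^2pt/2)\le2^{-2\theta t}\le2^{-2(f(t)-\ell)}.$$
This proves the claim. Each interval $[i,i+1)$, $i\in\mathbb Z$, contains the levels of at most two terms, so $h_0\lesssim\varphi$.

For the lower bound, let $t\le(1-3\varepsilon)u$, so that $(1+\varepsilon)t\le(1-\varepsilon)^2u$. If $u$ does not lag, some kept line satisfies
$$L((1+\varepsilon)t)\le F((1-\varepsilon)u)+3\le f(u)+4.$$
If $u$ lags, there is a kept $u'\ge u$ with $\varphi(u')\ge\varphi(u)/2$. The probability in its term is $1$ if $p=1$. Otherwise it is at least $1-1/(4\varepsilon^2pu')\ge1/2$, by Chebyshev's inequality and (5).

In all cases $h_0(t)\ge\varphi(u)/16$. A suitable constant multiple of $2^{-t/T}h_0(t)$ proves (B).

**(V) Passage to an infinite horizon.**
Suppose first that $e_\Psi$ has a first zero $T_0$. If $T_0>0$, then $H_j(w)\ne0$ for some $j$ and some $w$ of length $T_0-1$. The $T_0$ ways of cutting $w$ give a nonsingular triangular submatrix of the Hankel matrix. Hence $T_0\le n$, and $h=e_\Psi$ is realized by a shift register of order $T_0$.

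Otherwise, $\Psi$ follows the restriction of $e_\Psi$ to $\{0,\dots,T\}$ with $K=1$, for every $T$. Apply (A) and (B) with $\varepsilon/6$ in place of $\varepsilon$. Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, we get responses $h_T$ of order $\lesssim n$ that satisfy (3) whenever $\lceil(1+\varepsilon)t\rceil\le T$.

A subsequence converges pointwise to a nonincreasing $h$ satisfying (3). Vanishing Hankel minors still vanish in the limit, so $h$ is an LTI response of order $\lesssim n$. ∎

**Remark III.2 (The dilation is necessary).** We adapt an example from [6]. Let $\mathbb U=[0,1]$ and
$$A_u=\frac12\begin{bmatrix}1-u^2&u\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Maximizing over $u$ at each step gives $e_\Psi(t)=2^{-t}z_t$, where $z_0=1$ and $z_{t+1}=z_t+1/(4z_t)$. Thus $e_\Psi(t)=\Theta(\sqrt t\,2^{-t})$.

An LTI response that is not eventually zero satisfies $0<\limsup_t|h(t)|t^{-k}\rho^{-t}<\infty$ for some $\rho>0$ and some integer $k$. So (3) with $\varepsilon=0$ fails for LTI responses of every order, even if the constant may depend on $\Psi$.

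**Remark III.3 (Drops add up).** Let $d\ge4$ be an integer. Let $\varphi$ drop by a factor $2^d$ at each time $T_i=4^id$, $1\le i\le k$, and be constant in between, with $T=T_k$. The break points of $F$ are the $T_i$. For $\varepsilon=1/4$, each time $T_i-1$ lags, and its edge has cost $\Theta(d)$. Following this staircase within a fixed factor therefore needs rank $\Omega(kd)$, whatever the input set.

For log-convex targets, that is, for concave $f$, the least rank can be found without dilating time.

**Theorem III.4.** Let $\varphi$ be a log-convex target.

**(A)** Every family following $\varphi$ within a factor $K$ has Hankel-rank at least $N_0(\varphi)/(16\log(2K))$.

**(B)** A diagonal SLS of dimension $N_0(\varphi)$, with a single input value, follows $\varphi$ within a factor $4$.

**(C)** Fix $K\ge4$, $\alpha>0$ and $0<\eta<1$. As $T\to\infty$, the least rank of a family following $\varphi$ within a factor $K$ is $\Theta(\log T)$ for $\varphi(t)=(1+t)^{-\alpha}$, and $\Theta(T^{\eta/2})$ for $\varphi(t)=2^{-t^\eta}$.

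*Proof.* Here $F=f$ on $\mathbb N$. For (B), take the family of responses $2^{-L(t)}$, where $L$ ranges over the lines in (4).

For (A), let $\mu(v)\ge0$ be the decrease of the slope of $F$ at $v$, and put
$$\operatorname{gap}(s,t)=F\Big(\frac{s+t}2\Big)-\frac{F(s)+F(t)}2=\frac12\sum_{s<v<t}\mu(v)\min\{v-s,\,t-v\}.\tag{14}$$
The last expression shows that the gap is superadditive over adjacent intervals. Let $t_1=0$, and let $t_{i+1}$ be the least integer in $(t_i,T]$ with $\operatorname{gap}(t_i,t_{i+1})>1$, as long as there is one. Suppose this produces $\nu$ points.

On each interval $[t_i,t_{i+1}-1]$, and on $[t_\nu,T]$, a supporting line at the midpoint exceeds $F$ by at most $2$. Adding the affine pieces of $F$ on the intervals $[t_{i+1}-1,t_{i+1}]$ and $[T,\infty)$ shows that $N_0(\varphi)\le2\nu$.

Keep the $t_i$ of the more frequent parity, and among them every $g$-th, where $g=\lceil\kappa\rceil+2\le4\kappa$. This leaves at least $\nu/(8\kappa)$ times $v_i$, with $\operatorname{gap}(v_i,v_l)\ge g(l-i)$ for $i<l$. For each $i$ choose a Hankel entry
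$$\xi_i(H_{j_i}(p_is_i))\ge2^{-\kappa}\varphi(v_i),\qquad|p_i|\ge\lfloor v_i/2\rfloor,\quad|s_i|=\lceil v_i/2\rceil.$$
In the resulting submatrix, divide row $i$ and column $i$ by $\sqrt{\varphi(v_i)}$. The diagonal entries are at least $2^{-\kappa}$. For $i\ne l$, the $(i,l)$ entry has modulus at most $2^{-g|i-l|}\le2^{-\kappa}4^{-|i-l|}$. The submatrix is strictly diagonally dominant, so the rank is at least $\nu/(8\kappa)$. This proves (A).

For (C), the least rank lies between $\nu/(8\kappa)$ and $2\nu$. In the two cases, $\mu(v)$ is of order $v^{-2}$ and $v^{\eta-2}$ for $0<v<T$. By (14), $t_{i+1}-t_i$ is then of order $1+t_i$ and $(1+t_i)^{1-\eta/2}$, respectively. Hence $\nu$ is of order $\log T$ and $T^{\eta/2}$. ∎

**Remark III.5 (An exact power law).** For $0\le j\le2^k-2$, let $\theta_j=2^{-\lfloor\log(j+1)\rfloor}$, and let $L_j$ be the tangent at $t=j$ to the convex function $\exp(\theta_jt)/(t+1)$. Since $0\le\theta_j-\frac1{j+1}\le\frac1{j+1}$, we have $L_j\ge0$ on $[0,\infty)$. Thus $H_j(t)=\exp(-\theta_jt)L_j(t)$ satisfies $0\le H_j(t)\le1/(t+1)$, and $H_j(j)=1/(j+1)$.

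Only $k$ rates occur. So an exponentially stable SLS of dimension $2k$ has profile exactly $1/(t+1)$ up to time $2^k-2$. By Theorem III.4, no SLS of this dimension keeps that profile beyond time $2^{O(k)}$.

## IV. Special cases

The forgetting notions of [1] are measured by decay profiles of associated SLSs, so the preceding bounds apply to them.

### A. State-affine systems

Consider a SAS of dimension $n$,
$$x(t+1)=A_{u(t)}x(t)+b_{u(t)},\qquad x(0)=x_0,\qquad y(t)=Cx(t)+d,$$
with response map $H$. Its *forgetting profile* is
$$e_H(t)=\sup\{\|H(wv)-H(v)\|:w,v\in\mathbb U^*,\ |v|\ge t\}.$$

**Corollary IV.1.** Theorem III.1(A),(C) and Theorem III.4(A) hold with $e_H$ in place of $e_\Psi$ and the dimension of the SAS in place of the Hankel-rank. Conversely, the response $h$ of Theorem III.1(B) is the forgetting profile of a SAS with two input values, whose dimension is the order of $h$.

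*Proof.* Let $x_w$ be the state reached under $w$. Then $H(wv)-H(v)=CA_v(x_w-x_0)$. So $e_H$ is the decay profile of the $n$-dimensional SLS with initial states $\{x_w-x_0\}_{w\in\mathbb U^*}$.

Conversely, given $h(t)=CA^tB$, take $(A_1,b_1)=(A,0)$, $(A_2,b_2)=(0,B)$ and $x_0=0$. The reachable states are $0$ and the vectors $A^iB$. Since $h$ is nonnegative and nonincreasing, $e_H=h$. ∎

### B. LPV-SSA/LSS

Consider a system of dimension $n$,
$$x(t+1)=\sum_{q=1}^{n_p}p_q(t)\big(A_qx(t)+B_qv(t)\big),\qquad x(0)=0,\qquad y(t)=\sum_{q=1}^{n_p}p_q(t)C_qx(t).$$
As in [1], $p(t)$ ranges over a subset of the standard simplex that contains its vertices. For an LSS it ranges over the vertices only.

For $k\ge1$, let $G_k$ be the supremum of the Euclidean norm of the final output, over all scheduling signals and all inputs with $\|v\|_\infty\le1$ whose last $k$ values vanish. By linearity, these are the least constants in the $\ell_\infty$-forgetting inequality of [1].

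**Corollary IV.2.** Theorem III.1(A),(C) and Theorem III.4(A) hold with $t\mapsto G_{t+1}$ in place of $e_\Psi$ and the dimension of the system in place of the Hankel-rank. Conversely, for $h$ as in Theorem III.1(B), there is an exponentially stable two-mode LSS with $G_{t+1}=h(t)$, whose dimension is the order of $h$.

*Proof.* Let $Z$ be the set of states reachable with $\|v\|_\infty\le1$. By convexity, the last $t+1$ scheduling values may be taken at vertices. Hence
$$G_{t+1}=\sup\{\max_q\|C_qA_wz\|_2: z\in Z,\ |w|=t\}.$$
Since $A_qZ\subseteq Z$, the condition $|w|=t$ may be replaced by $|w|\ge t$. This is the decay profile of the SLS with initial states $Z$ and output $(C_qx)_q$, measured in the norm $\max_q\|\cdot\|_2$.

For the converse, take the modes $(A,0,C)$ and $(0,B,C)$. Then $Z=\{vA^iB:|v|\le1,\ i\ge0\}$, so $G_{t+1}=h(t)$. ∎

## V. Conclusions

We turned the implication from uniform to exponential decay in [1] into a lower bound on the Hankel-rank for every finite-horizon target. Up to a time dilation $1+\varepsilon$ and constants depending on $\varepsilon$, this bound cannot be improved, and time-invariant systems attain it. We have not optimized the dependence on $\varepsilon$. Without dilation, we determined the order of the least rank only for log-convex targets, and the general case remains open.
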